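\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\pp}[1]{\mathbb P\left\{#1\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tr}{\mathcal T}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Privacy Forces Iteration: The Optimal Convergence Rate\\ of Locally Private Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that jointly operate a network could solve their optimization problem in one round by publishing their costs. Differentially private schemes iterate instead. We prove that they must, and find the best possible rate. For costs with condition number $\kappa$, no protocol that is $(\epsilon,\delta)$-private for two neighboring agents approaches the optimum faster than $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per round. Messages and local computations are unrestricted. The shared variable needs a dimension that is polynomial in $\kappa$ and the number of rounds, but only logarithmic in the privacy parameters. A noisy splitting method attains this rate. Under concentrated privacy, this determines the trade-off between accuracy, rounds and individual privacy levels up to a universal constant. We extend the lower bound to quadratic programs with private constraints, and to federated and locally private learning. There, excess risk $\alpha$ takes $\Omega(1/\alpha)$ rounds for Lipschitz losses and $\Omega(1/\sqrt\alpha)$ rounds for smooth losses.
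\end{abstract}

\section{Introduction}

Power grids, traffic systems and similar infrastructures are increasingly run by independent agents who must agree on the variables that couple them. The costs and limits that an agent brings to this negotiation are often sensitive. Differential privacy protects them from anyone who observes the messages, at a level that each agent can choose.

The price of this protection is usually measured in accuracy. In real-time operation, the number of communication rounds matters just as much. Dobbe et al.~\cite{dobbe} studied the three quantities together. For a noisy dual gradient method, they worked out which combinations of privacy levels, suboptimality and iteration count can be guaranteed. Their region describes one algorithm. A designer needs to know the region for all algorithms.

The number of rounds is the difficult part of this question. Without privacy, one round is enough, since every agent can publish its cost. With one private agent, two rounds are enough: the others publish, and the private agent solves the problem and perturbs the answer. Classical lower bounds do not apply, because they concern algorithms that learn a function through an oracle. An agent knows its own cost completely. It could send curvature information, a surrogate model, or a randomized copy of the whole function. We show that in high dimension none of this helps once \emph{two} neighbors ask for privacy, even very weak privacy.

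\subsection*{Related Work}

Private distributed methods perturb either the messages of an iterative algorithm~\cite{huang,han,dobbe} or the objective itself~\cite{nozari}. A perturbed objective can be published in one round, so it is natural to hope for fast methods between these extremes. Cyffers et al.~\cite{cyffers} analyze private splitting methods as noisy fixed-point iterations.

Known multi-round lower bounds in terms of conditioning and accuracy restrict the algorithm. Arjevani and Shamir~\cite{arjevani} divide Nesterov's chain function~\cite{nesterov} between two machines. They obtain $\Omega(\sqrt\kappa)$ rounds when iterates stay in spans generated by local operations, while their bound without this assumption covers one round. Smith et al.~\cite{smith} ask whether interaction is necessary for locally private learning, and prove round lower bounds for protocols that use neighborhood-based oracles. Menart and Nikolov~\cite{menart} count calls to a private gradient oracle. Gao et al.~\cite{gao} give private federated algorithms whose round counts match bounds for zero-respecting methods, and leave open a lower bound that applies to private algorithms.

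For unrestricted messages, Dagan and Feldman~\cite{dagan} prove an exponential sample lower bound for \emph{one-round} locally private convex learning. Joseph et al.~\cite{joseph} use pointer chasing to separate $k$ from $k+1$ rounds in the local model, for a combinatorial task. Without privacy, there are bounds on the total number of bits~\cite{ghadiri}, and round bounds for planar linear programs that are at most logarithmic in the number of constraints~\cite{assadi}.

Our proof uses several earlier ideas. These are the split chain of~\cite{nesterov,arjevani}, the pointer-chasing induction of~\cite{nisan,yehudayoff}, and convex functions indexed by many nearly orthogonal vectors, as in~\cite{feldman}. That privacy limits information is known for pure privacy~\cite{mcgregor}, and for approximate privacy with independent records~\cite{rogers}. We need a different version, which we derive from a Gaussian H\"older inequality~\cite{chen}.

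\subsection*{Contributions}

Our main result, Theorem~\ref{thm:lower}, states that in high dimension \emph{every} private protocol is limited to the rate
\[
q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
To our knowledge, it is the first polynomial round lower bound for private convex optimization with no restriction on what agents compute or send. The proof hides each link of a chain among exponentially many decoy links, in a way that preserves convexity and leaves the optimum unchanged. An agent cannot reveal all its links privately, and it learns which one matters only when its neighbor has spoken.

The rate $q$ is attained by Peaceman--Rachford splitting with noise, which we analyze by standard means. Together the two bounds give the minimax trade-off with customized privacy levels (Corollary~\ref{cor:region}). We then treat private constraints (Corollary~\ref{cor:qp}) and record-level privacy (Theorem~\ref{thm:learning}). In high dimension, the latter removes the oracle restriction from the question of~\cite{smith} and supplies the lower bound asked for in~\cite{gao}.

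\section{Preliminaries and Problem Statement}

Consider $M$ agents on an undirected graph. Each edge $e$ carries a vector variable $x_e$, shared by its two endpoints. Write $x$ for the collection of these variables, and $E_ix\in\R^{n_i}$ for those on the edges of agent $i$. For $\kappa>1$, let $\mathcal F_\kappa$ be the class of $1$-strongly convex functions with $\kappa$-Lipschitz gradient. Norms are Euclidean unless marked, and $c,C$ denote positive universal constants.

\begin{problem}[Distributed Optimization]\label{pr:main}
Agent $i$ holds a cost $\phi_i\in\mathcal F_\kappa$. Find the minimizer $x^\star$ of
\[
\Phi(x)=\sum_{i=1}^M\phi_i(E_ix).
\]
An instance has \emph{size} at most $R$ if $\|x^\star\|^2+\frac1{2\kappa}\sum_i\|\nabla\phi_i(E_ix^\star)\|^2\le R^2$.
\end{problem}

This is the dual of the problem in~\cite{dobbe} when each variable has two copies. In that reading, $x_e$ is a price. Up to signs, $\phi_i$ is the conjugate of the agent's constrained objective and $\nabla\phi_i$ is its best response. As in the convergence analysis of~\cite{dobbe}, the dual costs are smooth and strongly convex. Since $\Phi(x)-\Phi(x^\star)\ge\|x-x^\star\|^2$, lower bounds on distance also bound the suboptimality.

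\subsection{Local Differential Privacy}

\begin{definition}[Protocol]
In each of $K$ rounds, all agents broadcast a message simultaneously. A message is any measurable function of the sender's cost and private coins, the public coins, and earlier messages. The \emph{transcript} $\Tr$ consists of the public coins and all messages. The output $\hat x$ is a function of $\Tr$.
\end{definition}

Our lower bounds allow broadcast, while our algorithm only sends messages to neighbors.

\begin{definition}[Customized Local Privacy]\label{def:dp}
Two costs of agent $i$ are \emph{adjacent} if $\sup_y\|\nabla\phi_i(y)-\nabla\phi_i'(y)\|\le\Theta_i$. A protocol is $(\epsilon_i,\delta_i)$-\emph{private for agent $i$} if, for all adjacent $\phi_i,\phi_i'\in\mathcal F_\kappa$ and all costs of the other agents, the two transcripts satisfy
\[
\pp{\Tr\in\mathcal S}\le e^{\epsilon_i}\pp{\Tr'\in\mathcal S}+\delta_i\quad\text{for every event }\mathcal S.
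\]
It is $\epsilon_i$-\emph{concentrated} for agent $i$ if instead their R\'enyi divergence of each order $a>1$ is at most $a\epsilon_i^2/2$.
\end{definition}

Here $\Theta_i$ is the sensitivity of the best response, as in~\cite{dobbe}. We require the guarantee for the joint law of all messages, which is what an eavesdropper sees.

We use the following facts on concentrated privacy~\cite{bun}. Gaussian noise of variance $s^2$ per coordinate makes a statistic of sensitivity $\Delta$ $(\Delta/s)$-concentrated. Squared levels add under adaptive composition. Inputs joined by $k$ adjacent steps are protected at level $k\epsilon$. Level $\epsilon$ implies $(\epsilon^2/2+\epsilon\sqrt{2\log(1/\delta)},\delta)$-privacy.

We also use the \emph{rectangle property}. If the inputs and coins of several parties are independent, they remain independent given a sequence of announcements, each computed from one party's input and coins and from earlier announcements.

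\section{Main Results}

\subsection{A Differentially Private Splitting Method}

We begin with the benchmark. Define the reflection
\[
Q_i(y)=2\arg\min_z\Big\{\phi_i(z)+\frac{\sqrt\kappa}2\|z-y\|^2\Big\}-y .
\]

\begin{algorithm}[h]
\caption{Noisy Peaceman--Rachford splitting}\label{alg}
\begin{algorithmic}
\REQUIRE $y_i^0=0\in\R^{n_i}$ for each agent $i$
\FOR{$k=1,\dots,K$}
\STATE 1: Agent $i$ computes $Q_i(y_i^{k-1})+\xi_i^k$, with fresh centered noise $\xi_i^k$.
\STATE 2: It sends the block for each edge to the neighbor on that edge.
\STATE 3: It sets $y_i^k$ to the collection of blocks it received.
\ENDFOR
\STATE Output $\hat x_e$, the average of the last two messages on edge $e$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Achievable Error]\label{thm:upper}
Let $V=\sum_in_i\Theta_i^2/\epsilon_i^2$. With suitable Gaussian noise, Algorithm~\ref{alg} is $\epsilon_i$-concentrated for each agent $i$, and on instances of size at most $R$,
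\[
\Ex\|\hat x-x^\star\|^2\le q^{2K}R^2+V/2 .
\]
With suitable radial Laplace noise it is $(\epsilon_i,0)$-private, and the bound holds with $V/2$ replaced by $(\sqrt\kappa+1)\sum_in_i(n_i+1)\Theta_i^2/\epsilon_i^2$.
\end{theorem}

Proofs omitted from the main text appear in the Supplementary Material.

\subsection{A Lower Bound for All Private Protocols}

Throughout, let $T=K+\lceil\sqrt\kappa\rceil$.

\begin{theorem}[Optimal Convergence Rate]\label{thm:lower}
Let $K\ge1$ and $0<\theta<q$. Consider a $K$-round protocol that is $(\epsilon,\delta)$-private for two neighboring agents, at sensitivity $\Theta>0$ and with $\delta\le1/(900T)$. Suppose that their shared variable has dimension
\[
d\ge C\,T\theta^{-2}\log Z,\qquad Z:=T(1+\epsilon)(1+R/\Theta).
\]
Then there is an instance of Problem~\ref{pr:main} of size at most $R$ on which
\[
\pp{\|\hat x-x^\star\|\ge\tfrac15(q-\theta)^{K+1}R}\ge\tfrac45 .
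\]
\end{theorem}

If the two agents make different choices, take the larger $\epsilon$ and $\delta$ and the smaller $\Theta$. No other agent needs to be private. For fixed $K$, $\kappa$ and $\theta$, the theorem allows $\epsilon$ to be exponentially large in $d$, and $\Theta$ to be exponentially small.

\begin{corollary}[Minimax Trade-off]\label{cor:region}
Let $\kappa\ge4$ and $\epsilon_i\le1/2$ for all $i$. Suppose that some edge has dimension at least $CT^3\log(T(1+R/\Theta))$, where $\Theta$ is the smaller sensitivity of its endpoints. Over $K$-round protocols that are $\epsilon_i$-concentrated for each $i$, and instances of size at most $R$,
\[
\inf\,\sup\ \Ex\|\hat x-x^\star\|^2\ \asymp\ \min\Big\{R^2,\ q^{2K}R^2+\sum_{i=1}^M\frac{n_i\Theta_i^2}{\epsilon_i^2}\Big\},
\]
where $\asymp$ hides only universal constants.
\end{corollary}

The rest of this section proves Theorem~\ref{thm:lower}.

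\subsection{The Hard Costs and Their Sensitivity}

Call the two private agents $1$ and $2$. Let $b$ be an integer to be chosen, let $N=2^b$, and call the elements of $\{\pm1\}^b$ \emph{labels}. With $m=\lceil12b/\theta^2\rceil$, fix a unit vector $u_w\in\R^m$ for each label $w$ such that
\begin{equation}\label{eq:code}
|\ip{u_w}{u_{w'}}|\le\theta/2\qquad(w\ne w').
\end{equation}
Such vectors exist: by Hoeffding's inequality, random normalized sign vectors violate \eqref{eq:code} with probability at most $N^2e^{-m\theta^2/8}<1$.

Let $\tau=1/(20Tb)$. For $g\in\R^b$, define the continuous interpolation
\[
U(g)=\min\{1,\ \min_l|g_l|/\tau\}\ u_{\sgn g}.
\]
The private data are vectors $\omega_{j,w}\in\R^b$, one for each \emph{link} $j=1,\dots,T$ and each label $w$. Agent $1$ owns the odd links and agent $2$ the even links. Link $j$ defines a map $\pi_j(w)=\sgn\omega_{j,w}$ on labels. Starting from a public label $v_0$, these maps define the \emph{path} $v_j=\pi_j(v_{j-1})$.

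Set
\[
p=q-\theta,\qquad a_j=p^j,\qquad s_j=2\sum_{k=j}^Ta_k,\qquad A^2=\sum_{j=0}^Ta_j^2,\qquad h=\kappa-1 .
\]
Divide the shared variable into blocks $[x]_0,\dots,[x]_T\in\R^m$. On $\R^{2m}$, define
\begin{align}
e_{j,w}&=\big(u_w,\,-U(\omega_{j,w})\big),\nonumber\\
\ell_j(y)&=s_j\max\Big\{\max_w\ip{e_{j,w}}{y},\ 2\|y\|-3\Big\},\label{eq:ell}\\
\psi_j(z)&=\min_y\Big\{\ell_j(y)+\frac h2\|z-y\|^2\Big\}.\nonumber
\end{align}
The two costs are
\begin{align*}
\phi_1(x)&=\tfrac12\|x\|^2+\sum_{j\text{ odd}}\psi_j([x]_{j-1},[x]_j),\\
\phi_2(x)&=\tfrac12\|x\|^2+\sum_{j\text{ even}}\psi_j([x]_{j-1},[x]_j)-s_0\ip{u_{v_0}}{[x]_0}.
\end{align*}
Every other coordinate in the network enters its two agents' costs as half its square. Its optimal value and gradient are zero, so we ignore it.

\begin{lemma}[Planted Optimum]\label{le:plant}
For every $\omega$, the costs belong to $\mathcal F_\kappa$ and satisfy $\|\nabla\phi_i(x)\|\le\|x\|+4\sqrt\kappa A$. Given labels $v_1,\dots,v_T$, let $x^\circ$ have blocks $a_ju_{v_j}$. If
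\begin{equation}\label{eq:clean}
U(\omega_{j,v_{j-1}})=u_{v_j},
\end{equation}
then $\nabla\psi_j([x^\circ]_{j-1},[x^\circ]_j)=s_j(u_{v_{j-1}},-u_{v_j})$. If \eqref{eq:clean} holds for all $j$, then $x^\star=x^\circ$ and the instance has size at most $\sqrt2A$.
\end{lemma}

From now on, $x^\circ$ refers to the path defined by $\omega$.

\begin{lemma}[Sensitivity]\label{le:sens}
We have $\|U(g)-U(g')\|\le\|g-g'\|_\infty/\tau$. If every entry of one link's data changes by at most $\zeta$, then the gradient of its owner's cost changes by at most $7\kappa\sqrt{\zeta/\tau}$ at every point.
\end{lemma}

This bound does not depend on $N$. Changing all $N$ vectors of a link slightly is therefore a single adjacent step.

\subsection{Privacy Analysis}

For a random label $v$ and a random variable $Y$, let $\adv(v\mid Y)$ be the expected total variation distance between the conditional law of $v$ given $Y$ and the uniform law. By convexity, it does not increase when $Y$ is replaced by a function of $Y$.

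We want to show that the transcript says little about a typical value $\pi_j(w)$. When $\delta>0$, this can fail for a discrete family of well-separated costs, because a stable input can be released exactly. We therefore draw the data from a Gaussian law, under which a small random step escapes from every set of small measure.

\begin{lemma}[Leakage per Label]\label{le:index}
Let $0<\eta\le1$ and $0<\beta\le1/8$. Let $D^0,\dots,D^n$ be centered, jointly Gaussian vectors with a common covariance $\Sigma$, whose joint covariance is at most
\[
\frac{n+1}{1+\eta}\,\mathrm{diag}(\Sigma,\dots,\Sigma).
\]
Let $\mathcal M$ be $(\epsilon,\delta)$-differentially private for some adjacency relation, with $n\delta\le\beta$. Suppose that, with probability at least $1-\beta$, all of $D^1,\dots,D^n$ are adjacent to $D^0$. Let $(\pi(w))_w$ be $N$ independent uniform labels, which may be correlated with the $D^l$ but not with the coins of $\mathcal M$. If
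\[
N\ge I/\beta^2,\qquad I:=\Big\lceil\eta^{-1}\Big(2\epsilon+4+\log\frac1{\eta\beta}\Big)\Big\rceil,
\]
then $\frac1N\sum_w\adv(\pi(w)\mid\mathcal M(D^0))\le9\beta$.
\end{lemma}

The next lemma says that a protocol with small leakage per label follows the path at one link per round.

\begin{lemma}[One Link per Round]\label{le:chase}
Divide the agents into two sides. Let the state of a side consist of the maps $\pi_j$ that it owns (odd or even) and the inputs and coins of its agents. Suppose that the two states are independent, that $\pi_1(v_0)$ is uniform, that $N\ge100$, and that
\begin{equation}\label{eq:leak}
\frac1N\sum_w\adv\big(\pi_j(w)\mid\Tr,\pi_1,\dots,\pi_{j-1}\big)\le\frac1{100T}\qquad(j=1,\dots,T).
\end{equation}
Then $\pp{\|\hat x-x^\circ\|\ge\frac13p^{K+1}A}\ge0.96$.
\end{lemma}

\subsection{Convergence of an Arbitrary Protocol}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
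Draw all entries of $\omega$ independently from $\mathcal N(0,1)$. Give the two agents the costs $r^2\phi_i(\cdot/r)\in\mathcal F_\kappa$, where $r=R/(\sqrt2A)\le R$. This scaling multiplies minimizers, gradients and size by $r$.

Call $\omega$ \emph{good} if every entry of every $\omega_{j,v_{j-1}}$ has absolute value at least $2\tau$. These vectors are standard Gaussian, since $v_{j-1}$ is independent of link $j$. Hence $\omega$ is good with probability at least $1-2\tau Tb=0.9$. In that case, Lemma~\ref{le:plant} shows that the optimum is $rx^\circ$ and the size is at most $R$.

To verify \eqref{eq:leak}, fix $j$ and set
\[
\beta=\frac1{900T},\qquad\zeta=\frac{\tau\min\{1,\Theta/R\}^2}{49\kappa^2},\qquad\eta=\frac{\zeta^2}{8\log(2Nb/\beta)}.
\]
Let $D^0=(\omega_{j,w})_w$, and call two such arrays adjacent if their entries differ by at most $\zeta$. By Lemma~\ref{le:sens}, adjacent arrays give adjacent costs. So $(\Tr,\pi_1,\dots,\pi_{j-1})$ is an $(\epsilon,\delta)$-private function of $D^0$ for every value of the other links. It remains so after averaging over them.

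Let $D^1$ be a standard Gaussian array with entrywise correlation $\varrho=(1-\eta)/(1+\eta)$ with $D^0$. The joint covariance has largest eigenvalue $1+\varrho=2/(1+\eta)$. Each entry of $D^1-D^0$ has variance at most $4\eta$. Thus the arrays are adjacent except with probability at most $2Nb\,e^{-\zeta^2/(8\eta)}=\beta$.

Since $\kappa\le T^2$, the definitions give $I/\beta^2\le(bZ)^{C_0}$ for a universal $C_0$. Hence $b=\lceil C_1\log Z\rceil$, with $C_1$ large enough, gives $N\ge I/\beta^2\ge100$. Lemma~\ref{le:index} with $n=1$ now yields \eqref{eq:leak}. The construction uses $(T+1)m\le CT\theta^{-2}\log Z$ coordinates.

Apply Lemma~\ref{le:chase} to the output $\hat x/r$. With probability at least $0.86$, the data are good and
\[
\|\hat x-x^\star\|\ge\tfrac13p^{K+1}rA\ge\tfrac15p^{K+1}R .
\]
Some fixed good $\omega$ therefore has this error with probability at least $0.86$.
\end{IEEEproof}

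Privacy was used only to obtain \eqref{eq:leak}. Suppose instead that the messages can be encoded in $B\ge1$ bits in total. Then the mutual information between $\pi_j$ and $(\Tr,\pi_1,\dots,\pi_{j-1})$ is at most $B$. By superadditivity and Pinsker's inequality, the left side of \eqref{eq:leak} is at most $\sqrt{B/N}$. So Theorem~\ref{thm:lower} also holds for such non-private protocols, with $Z=TB$. This removes the span assumption from the $\sqrt\kappa$ bound of~\cite{arjevani}, for general convex costs.

\section{Applications: Private Constraints and Private Learning}

\subsection{A Quadratic Problem with Private Constraints}

Iteration is also unavoidable when the objective is public and quadratic, and only the capabilities of the agents are private. The following balancing problem has input costs and a tracking penalty, like the demand response example in~\cite{dobbe}.

\begin{problem}[Balancing]\label{pr:qp}
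Two agents hold polytopes $\mathbb C_1,\mathbb C_2$ in the unit ball of $\R^d$. They solve
\[
\min_{z_1\in\mathbb C_1,\ z_2\in\mathbb C_2}\ \frac{\|z_1\|^2+\|z_2\|^2}{2(\kappa-1)}+\frac14\|z_1+z_2\|^2 .
\]
The clearing price is $x^\star=-(z_1^\star+z_2^\star)/2$. Two polytopes are adjacent if their Hausdorff distance is at most $\Theta$.
\end{problem}

\begin{corollary}[Private Constraints]\label{cor:qp}
Consider a protocol for Problem~\ref{pr:qp} that meets the hypotheses of Theorem~\ref{thm:lower} for this adjacency, with $R=1$. On some instance with $x^\star\ne0$, it has $\|\hat x-x^\star\|\ge\frac13(q-\theta)^{K+1}\|x^\star\|$ with probability at least $4/5$.
\end{corollary}

\subsection{Federated and Locally Private Learning}

In learning, the unit of privacy is a record. Let $M$ be even, and let agent $i$ hold $n/M$ independent records from a law $\mathcal D_i$. Each record is a convex loss on the ball of radius $R$ in $\R^d$, is $G$-Lipschitz, and has an $L$-Lipschitz gradient. The agents seek a point of the ball that minimizes the risk $F=\frac1M\sum_i\Ex_{f\sim\mathcal D_i}f$. The case $M=n$ is the fully interactive local model.

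\begin{theorem}[Rounds in Private Learning]\label{thm:learning}
Consider a $K$-round protocol whose transcript is $(\epsilon,\delta)$-differentially private under replacement of any one record. If $\delta\le c/(Kn)$ and $d\ge CK^3\log(Kn(1+\epsilon))$, then there are laws $\mathcal D_i$ for which
\[
\pp{F(\hat x)-\min F\ge c\min\Big\{\frac{GR}K,\frac{LR^2}{K^2}\Big\}}\ge\frac45 .
\]
When $M=n$, the laws can be taken to be identical.
\end{theorem}

Thus excess risk $\alpha$ takes $\Omega(\min\{GR/\alpha,\sqrt{LR^2/\alpha}\})$ rounds, even with a number of records exponential in $d/K^3$. The algorithms of Gao et al.~\cite{gao} reach the optimal risk $\alpha$ in $\widetilde O(GR/\alpha)$ rounds for Lipschitz losses and $\widetilde O(\sqrt{LR^2/\alpha})$ rounds for smooth losses. In the range of dimensions covered by the theorem, these counts are optimal up to logarithms.

\subsection{Interpreting the Trade-off}

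Suppose that a designer specifies a mean squared error $S\le cR^2$, in the setting of Corollary~\ref{cor:region}. Up to the values of the constants, the specification can be met exactly when
\[
\sum_{i=1}^M\frac{n_i\Theta_i^2}{\epsilon_i^2}\lesssim S
\qquad\text{and}\qquad
K\ge\frac{\log(R^2/S)+O(1)}{2\log(1/q)} .
\]
For large $\kappa$ and $R^2/S$, the second threshold is about $\frac14\sqrt\kappa\log(R^2/S)$.

The first condition is a shared privacy budget of the kind proposed in~\cite{dobbe}, and it does not involve $K$. The second does not involve the privacy levels. An operator can therefore buy accuracy by paying agents to relax their privacy. It cannot buy speed this way, short of a relaxation that is exponential in $d/T^3$.

\section{Conclusions and Future Work}

Privacy alone makes distributed optimization iterative. In high dimension, two private neighbors cannot converge faster than a simple splitting method, however much they compute or send. Under concentrated privacy, that method is minimax optimal in rounds and privacy levels at once.

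Three limits of these results remain. First, we have not shown that the dimension threshold $T^3\log Z$ is sharp. Some threshold is needed, since in low dimension an agent with weak privacy can publish its noisy responses on a fine grid. Second, under pure privacy our bounds match in the convergence rate, but we have not matched the noise term of Theorem~\ref{thm:upper}. Third, the lower bounds concern information-theoretic privacy of the whole transcript. They do not cover hidden channels or cryptographic assumptions.

\section{Supplementary Material}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{IEEEproof}
For a cost in $\mathcal F_\kappa$, the reflected proximal map with step $t$ has Lipschitz constant $\max\{\frac{t\kappa-1}{t\kappa+1},\frac{1-t}{1+t}\}$~\cite{giselsson}. Here $t=1/\sqrt\kappa$, so each $Q_i$ is $q$-Lipschitz. The objective in the definition of $Q_i$ is $(1+\sqrt\kappa)$-strongly convex. Hence $Q_i(y)$ has sensitivity at most $2\Theta_i/(1+\sqrt\kappa)=(1-q)\Theta_i$.

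Put $y_i^\star=E_ix^\star+t\nabla\phi_i(E_ix^\star)$, so that $Q_i(y_i^\star)=E_ix^\star-t\nabla\phi_i(E_ix^\star)$. At the optimum, the two gradient blocks on each edge sum to zero. It follows that $y^\star$ is a fixed point of the noiseless iteration, that $\|y^\star\|^2\le2R^2$, and that $\|\hat x-x^\star\|^2\le\frac12\|y^K-y^\star\|^2$. Exchanging blocks is an isometry and the noise is centered, so
\[
\Ex\|\hat x-x^\star\|^2\le q^{2K}R^2+\frac12\sum_i\sum_{k=1}^Kq^{2(K-k)}\Ex\|\xi_i^k\|^2 .
\]

For concentrated privacy, use Gaussian noise of variance $(1-q)q^{k-K}\Theta_i^2/\epsilon_i^2$ per coordinate. Round $k$ has squared level $(1-q)q^{K-k}\epsilon_i^2$, and these sum to at most $\epsilon_i^2$. The noise term above is at most $V/2$.

For pure privacy, use the density proportional to $e^{-\|\xi\|/\sigma}$, with $\sigma=2q^{(k-K)/2}\Theta_i/\epsilon_i$. Round $k$ has level at most $(1-\sqrt q)q^{(K-k)/2}\epsilon_i$, and these sum to at most $\epsilon_i$. The stated bound follows from $\Ex\|\xi\|^2=n_i(n_i+1)\sigma^2$ and $2/(1-q)=\sqrt\kappa+1$.
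\end{IEEEproof}

\subsection{Proofs of Lemmas}

\begin{IEEEproof}[Proof of Lemma~\ref{le:plant}]
We use the relations
\[
\frac{4q}{h(1-q)}=1-q,\qquad\frac{1+q}{1-q}=\sqrt\kappa,\qquad s_j\le\frac{2a_j}{1-q}\le2\sqrt\kappa\,a_j .
\]
Each $\psi_j$ is the Moreau envelope of a convex $2s_j$-Lipschitz function. It is therefore convex, with an $h$-Lipschitz gradient of norm at most $2s_j$. Apart from $\frac12\|x\|^2$, the terms of each $\phi_i$ involve disjoint blocks. This proves the first claim.

Assume \eqref{eq:clean} and write $e=e_{j,v_{j-1}}=(u_{v_{j-1}},-u_{v_j})$. Consider
\[
y=([x^\circ]_{j-1},[x^\circ]_j)-\frac{s_j}he=(\alpha u_{v_{j-1}},\alpha'u_{v_j}),
\]
where $\alpha=a_{j-1}-s_j/h$ and $\alpha'=a_j+s_j/h$. Since $a_j\le qa_{j-1}$, we have $2s_j/h\le(1-q)a_{j-1}$. Therefore
\[
\ip ey=\alpha-\alpha'\ge(1-p)a_{j-1}-(1-q)a_{j-1}=\theta a_{j-1}.
\]
In particular, $0<\alpha'<\alpha\le a_{j-1}\le1$.

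Now take a decoy $w\ne v_{j-1}$. By \eqref{eq:code}, $\ip{u_w}{u_{v_{j-1}}}\le\theta/2$ and $\ip{U(\omega_{j,w})}{u_{v_j}}\ge-\theta/2$. Hence
\[
\ip{e_{j,w}}y\le\frac\theta2(\alpha+\alpha')\le\theta a_{j-1}.
\]
Also $2\|y\|-3\le2\sqrt2-3<0$. So $e$ attains the maximum in \eqref{eq:ell}, and $s_je\in\partial\ell_j(y)$. This is the optimality condition for $y$ in the definition of $\psi_j$, and the gradient of $\psi_j$ equals $s_je$.

Finally, suppose that \eqref{eq:clean} holds for all $j$, and put $s_{T+1}=0$. Block $j$ of the gradient at $x^\circ$ is $(a_j-s_j)u_{v_j}$ for one agent and $(a_j+s_{j+1})u_{v_j}$ for the other. These sum to zero because $s_j-s_{j+1}=2a_j$, so $x^\star=x^\circ$. Each has norm $a_j+s_{j+1}\le a_j\frac{1+q}{1-q}=\sqrt\kappa\,a_j$. The squared size is thus at most $2A^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:sens}]
If $g$ and $g'$ lie in a common closed orthant, the bound on $U$ is immediate. Otherwise some coordinate $l$ has opposite signs, and
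\[
\|U(g)-U(g')\|\le(|g_l|+|g_l'|)/\tau=|g_l-g_l'|/\tau .
\]
So each $e_{j,w}$ moves by at most $\zeta/\tau$.

For $\|y\|\ge6$ we have $2\|y\|-3\ge\sqrt2\|y\|$, so $\ell_j(y)$ does not depend on $\omega$. Hence $\ell_j$ changes uniformly by at most $\Delta=6s_j\zeta/\tau\le12\kappa\zeta/\tau$, and so does $\psi_j$.

Let $f=\psi_j-\psi_j'$. By convexity of $\psi_j$ and smoothness of $\psi_j'$,
\[
2\Delta\ge f(z+\nabla f(z)/h)-f(z)\ge\|\nabla f(z)\|^2/(2h).
\]
Thus $\|\nabla f(z)\|^2\le4h\Delta\le49\kappa^2\zeta/\tau$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:index}]
We use the following case of~\cite[Theorem~1]{chen}. Let $X_0,\dots,X_n$ be centered and jointly Gaussian, with joint covariance at most $\lambda$ times its block diagonal part. Then for nonnegative measurable $f_l$,
\[
\Ex\prod_lf_l(X_l)\le\prod_l\big(\Ex f_l(X_l)^\lambda\big)^{1/\lambda}.
\]
Let $\gamma$ be the law of $D^0$. For every measurable set $S$, we get
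\begin{equation}\label{eq:sse}
\pp{D^0,\dots,D^n\in S}\le\gamma(S)^{1+\eta}.
\end{equation}

Let $Y=\mathcal M(D^0)$. We may assume that $Y$ has finite range. Indeed, replace it by the list of indicators of $\pp{\pi(w)=v\mid Y}>1/N$ over all $w$ and $v$. This preserves privacy and each $\adv(\pi(w)\mid Y)$. For each value $t$ of positive probability, put
\[
r_t(D)=\frac{\pp{\mathcal M(D)=t}}{\pp{Y=t}},\qquad\text{so that}\quad\int r_t\,d\gamma=1 .
\]

\emph{Step 1: the ratio $r_Y$ is stable.}
For adjacent $D,D'$, let $B=\{t:r_t(D')<\frac12e^{-\epsilon}r_t(D)\}$. Privacy gives
\[
\pp{\mathcal M(D)\in B}\le e^\epsilon\pp{\mathcal M(D')\in B}+\delta\le\tfrac12\pp{\mathcal M(D)\in B}+\delta,
\]
so this probability is at most $2\delta$. Hence, except with probability $\beta+2n\delta\le3\beta$,
\begin{equation}\label{eq:stable}
r_Y(D^l)\ge e^{-\epsilon-1}r_Y(D^0)\quad\text{for all }l .
\end{equation}

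\emph{Step 2: a stable ratio is rarely large.}
For an integer $k$, the set $S_{t,k}=\{r_t\ge e^{k-\epsilon-1}\}$ has $\gamma$-measure at most $e^{\epsilon+1-k}$. If \eqref{eq:stable} holds and $e^k\le r_Y(D^0)<e^{k+1}$, then every $D^l$ lies in $S_{Y,k}$. By \eqref{eq:sse}, this event has probability at most
\[
\sum_t\pp{Y=t}\,e^{k+1}\gamma(S_{t,k})^{1+\eta}\le e^{2\epsilon+3-\eta k}.
\]
The sum over $k\ge I$ is at most $\frac2\eta e^{2\epsilon+3-\eta I}\le\beta$. So $\pp{r_Y(D^0)\ge e^I}\le4\beta\le1/2$.

\emph{Step 3: the information is spread over $N$ labels.}
Let $P$ be the law of $(\pi,Y)$, and let $Q$ be its law conditioned on $r_Y(D^0)<e^I$. Then $Q\le2e^IP_\pi\otimes P_Y$. Since $P_\pi$ is a product measure,
\[
\sum_w\KL\big(Q_{\pi(w),Y}\,\|\,P_{\pi(w)}\otimes Q_Y\big)\le\KL(Q\,\|\,P_\pi\otimes Q_Y)\le\KL(Q\,\|\,P_\pi\otimes P_Y)\le2I .
\]
By Pinsker's inequality, the total variation distance between $Q_{\pi(w),Y}$ and $P_{\pi(w)}\otimes Q_Y$ is at most $\sqrt{I/N}\le\beta$ on average over $w$. Replacing $Q$ by $P$ in both measures adds at most $8\beta$.
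\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:chase}]
Extend the protocol by empty rounds. Let $H_k$ consist of the public coins, the messages of rounds $1,\dots,k$, and the labels $v_0,\dots,v_k$. We may regard $v_j$ as announced by the side that owns $\pi_j$. By the rectangle property, the two states are independent given $H_k$.

Put $\Delta_k=\adv(v_{k+1}\mid H_k)$, so that $\Delta_0=0$. Fix $k\le T-2$. In round $k+1$, let $Y$ be the messages of the side that owns $\pi_{k+1}$, and $Y'$ those of the side that owns $\pi_{k+2}$. Given $H_k$, the pair $(Y,v_{k+1})$ is independent of $(Y',\pi_{k+2})$.

Let $W(w)\in[0,1]$ be the distance from uniform of the law of $\pi_{k+2}(w)$ given $(H_k,Y')$. The independence has two consequences. First, $\Delta_{k+1}=\Ex W(v_{k+1})$. Second, the law of $v_{k+1}$ given $(H_k,Y')$ is its law given $H_k$. Replacing that law by the uniform law gives
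\[
\Delta_{k+1}\le\Delta_k+\frac1N\sum_w\Ex W(w)\le\Delta_k+\frac1{100T}.
\]
The last step uses \eqref{eq:leak}, since $(H_k,Y')$ is a function of $(\Tr,\pi_1,\dots,\pi_{k+1})$. For $K<j\le T$, $H_{j-1}$ contains $\Tr$, so $\adv(v_j\mid\Tr)\le\Delta_{j-1}\le0.01$.

Say that block $j$ is \emph{found} if $\|[\hat x]_j-a_ju_{v_j}\|<a_j/2$. The vectors $u_w$ are at mutual distance at least $1$, so at most one value of $v_j$ makes this hold for a given $\hat x$. Each block $j>K$ is therefore found with probability at most $1/N+0.01\le0.02$. By Markov's inequality, with probability at least $0.96$ the found blocks carry at most half of $\sum_{j>K}a_j^2$. Then
\[
\|\hat x-x^\circ\|^2\ge\frac18\sum_{j=K+1}^Tp^{2j}\ge\frac{1-p^{2(T-K)}}8\,p^{2K+2}A^2\ge\frac19p^{2K+2}A^2,
\]
because $p^{2(T-K)}\le q^{2\sqrt\kappa}\le e^{-4}$.
\end{IEEEproof}

\subsection{Proofs of Corollaries}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:region}]
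The upper bound follows from Theorem~\ref{thm:upper} or from the output $\hat x=0$. We prove lower bounds of order $q^{2K}R^2$ and $\min\{R^2,V\}$, which together give the claim.

For the first, the protocol is $(C\sqrt{\log T},1/(900T))$-private. Apply Theorem~\ref{thm:lower} with $\theta=q/(2K+2)$. Since $q\ge1/3$, the dimension is large enough and $(q-\theta)^{K+1}\ge q^K/6$.

For the second, take $\phi_i(y)=\frac12\|y-c_i\|^2$. The $c_i$ are independent and uniform on $\{\pm\sigma_i\}^{n_i}$, with
\[
\sigma_i=\min\{1,R/\sqrt V\}\,\frac{\Theta_i}{4\epsilon_i}.
\]
On edge $e=\{i,j\}$, the optimum is the average of the corresponding blocks of $c_i$ and $c_j$. The squared size is at most $\frac12\sum_i\|c_i\|^2\le R^2$.

Compare the transcript with the one obtained for $c_i=0$. Group privacy bounds the mutual information between $c_i$ and $\Tr$ by
\[
\frac{\epsilon_i^2}2\Big\lceil\frac{\sigma_i\sqrt{n_i}}{\Theta_i}\Big\rceil^2\le\frac12\Big(\frac{\sqrt{n_i}}4+\frac12\Big)^2\le\frac9{32}n_i .
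\]
Superadditivity and Pinsker's inequality give $\Ex\|\Ex[c_i\mid\Tr]\|^2\le\frac9{16}n_i\sigma_i^2$. By the rectangle property, the $c_i$ are independent given $\Tr$, so their conditional variances add. Hence
\[
\Ex\|\hat x-x^\star\|^2\ge\frac14\sum_i\frac7{16}n_i\sigma_i^2=\frac7{1024}\min\{R^2,V\}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:qp}]
Since $\frac14\|z\|^2=\max_x\{-\ip xz-\|x\|^2\}$, the clearing price minimizes $\phi_1+\phi_2$, where
\[
\phi_i(x)=\tfrac12\|x\|^2+\max_{z\in\mathbb C_i}\Big\{\ip xz-\frac{\|z\|^2}{2h}\Big\}.
\]
Let $\mathbb C_i$ be the product of the polytopes $s_j\,\mathrm{conv}\{e_{j,w}\}_w$ over the links of agent $i$. Fix block $0$ of $\mathbb C_2$ at $-s_0u_{v_0}$, and all remaining coordinates at zero. The resulting $\phi_i$ are our hard costs with the term $2\|y\|-3$ removed from \eqref{eq:ell}. That term was inactive in the proof of Lemma~\ref{le:plant}, so the price is $x^\circ$ for good $\omega$.

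Divide both polytopes by $4\sqrt\kappa A$. This puts them in the unit ball and scales the price by the same factor. If the entries of one link change by at most $\zeta$, the owner's polytope moves by at most $\zeta/\tau$ in Hausdorff distance. For the $\zeta$ in the proof of Theorem~\ref{thm:lower}, with $R=1$, this is at most $\Theta$. That proof now applies and gives the stated relative error.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:learning}}

\begin{IEEEproof}
Use the hard costs with $\sqrt\kappa=8(K+1)$ and $\theta=1/(4K+4)$. Then $T=9K+8$ and $p\ge1-1/(2K+2)$, so $p^{K+1}\ge1/2$. Put $\sigma^2=\tau^2/(200\sqrt\kappa\,Tb)$ and draw a standard Gaussian $\omega$. Assign half of the agents to each side. A record on side $i$ is the function $\phi_i$ built from $\omega+\sigma\xi$, with a fresh standard Gaussian $\xi$. The maps $\pi_j$ and the point $x^\circ$ are still defined by $\omega$. We work on the ball of radius $2A$ and rescale at the end.

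\emph{Step 1: leakage.}
Fix a link $j$, and suppose that its side has $n'\le n$ records. Let $D^0=(\omega_j+\sigma\xi_l)_{l\le n'}$ be their data for that link. Obtain $D^l$ by redrawing $\xi_l$. Each $D^l$ has the law of $D^0$ and differs from it in one record. As before, $(\Tr,\pi_1,\dots,\pi_{j-1})$ is an $(\epsilon,\delta)$-private function of $D^0$.

We check the covariance condition of Lemma~\ref{le:index}. The $Nb$ scalar positions of the link are independent, so it suffices to treat one of them. Then $D^l\in\R^{n'}$. Take any vectors $c_0,\dots,c_{n'}$, and put
\[
X_l=\ip{c_l}{D^l},\qquad J=\sum_{l\ge1}\Var(X_l-X_0).
\]
The variable $\xi_l$ is absent from $X_l$, and its coefficient in $X_0$ is $\sigma$ times entry $l$ of $c_0$. Hence $J\ge\sigma^2\|c_0\|^2\ge\sigma^2\Var(X_0)/(n'+1)$. It follows that
\[
\sum_{l\ge0}\Var X_l\le(2n'+1)\Var X_0+2J\le\frac{2(n'+1)^2}{\sigma^2}J .
\]
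With $\eta=\sigma^2/(2(n+1)^3)$, we obtain
\[
\Var\sum_lX_l=(n'+1)\sum_l\Var X_l-\sum_{k<l}\Var(X_k-X_l)\le(n'+1)(1-\eta)\sum_l\Var X_l .
\]
Since $1-\eta\le1/(1+\eta)$, this is the required condition.

Take $\beta=1/(900T)$, so that $n\delta\le\beta$. The quantity $I/\beta^2$ is polynomially bounded in $b$, $K$, $n$ and $1+\epsilon$. So $b=\lceil C\log(2Kn(1+\epsilon))\rceil$ gives $N\ge I/\beta^2$, and the construction needs $O(K^3b)$ coordinates. By Lemmas~\ref{le:index} and~\ref{le:chase}, with probability at least $0.86$, $\omega$ is good and $\|\hat x-x^\circ\|\ge A/6$.

\emph{Step 2: the risk.}
Fix a good $\omega$. A record satisfies \eqref{eq:clean} for all $j$ unless one of $Tb$ entries of $\sigma\xi$ exceeds $\tau$ in absolute value. By Chebyshev's inequality, this has probability at most $1/(200\sqrt\kappa)$. Records that satisfy \eqref{eq:clean} have gradients at $x^\circ$ that depend only on their side, and the two sides' gradients cancel. Every record has a gradient of norm at most $5\sqrt\kappa A$ there. Thus $\|\nabla F(x^\circ)\|\le A/20$.

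As $F$ is $1$-strongly convex, its minimizer is within $A/20$ of $x^\circ$, and so lies in the ball. On the event of Step 1,
\[
F(\hat x)-\min F\ge\tfrac12(A/6-A/20)^2\ge A^2/150 .
\]
For some fixed good $\omega$, this holds with probability at least $0.86$.

\emph{Step 3: scaling.}
On the ball of radius $2A$, every record $\phi$ is $6\sqrt\kappa A$-Lipschitz. Replace it by $\lambda r^2\phi(\cdot/r)$, where
\[
r=\frac R{2A},\qquad\lambda=\min\Big\{\frac G{3\sqrt\kappa R},\frac L\kappa\Big\}.
\]
The new losses satisfy the required bounds on the ball of radius $R$. The excess risk becomes at least $\lambda R^2/600$, as claimed.

When $M=n$, let each agent instead choose its side by a fair coin. All laws are then identical and $F$ is unchanged. Step 1 holds for every fixed assignment of sides, with \eqref{eq:leak} trivial for an empty side, so the same conclusion follows.
\end{IEEEproof}

\end{document}
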